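# A Short Correctness Proof, and a Repair, for DQBF Solving by Definition Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichl, Slivovsky, and Szeider gave two algorithms for dependency quantified Boolean formulas (DQBFs) based on definition extraction. One works in two phases, the other by counterexample-guided inductive synthesis (CEGIS). Their main result is that both decide DQBF and that every clause learned on arbiter variables has a subclause derivable in ∀Exp+Res. We give a short, self-contained proof. One invariant covers all added clauses in both algorithms, and models are obtained by substituting constants.

One point of the CEGIS pseudocode needs repair: with arbitrary definitions, it can accept a false formula with three variables. We prove its positive answers correct if either the consistency check includes the definitions, or the definitions are put into a simple normal form. Termination, negative answers, derivability, and the two-phase algorithm need neither condition.

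## 1 Introduction

Many tasks in verification and synthesis ask for Boolean functions that meet a specification while reading only some of its inputs. Propositional encodings of such tasks can be exponentially large. Dependency quantified Boolean formulas (DQBFs) express them succinctly, at the price of a NEXPTIME-complete decision problem [1].

Reichl, Slivovsky, and Szeider [12] proposed to solve DQBFs by extracting propositional definitions of the existential variables. Values that remain open are named by *arbiter variables* and chosen by a SAT solver. They gave a two-phase algorithm and a CEGIS algorithm, the latter underlying the solver Pedant. Their main result [12, Theorems 1–4, Propositions 1–2, Corollaries 1 and 4] says that both algorithms terminate with the right answer, and that each clause learned on arbiter variables has a subclause derivable in ∀Exp+Res. The proof uses thirteen lemmas. It translates conflicts into derivations, and in the presence of *forcing clauses* it does so through several auxiliary DQBFs and a minimal set of arbiter literals.

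We show that this translation is unnecessary. Forcing clauses and learned clauses come from the same inference, which preserves every model of the input. A model is an assignment of the annotated variables of ∀Exp+Res, so derivability follows from the usual completeness argument for resolution. For positive answers, each constraint on the candidate solution mentions just one existential variable, and a cofactor gives its Skolem function. These three lemmas serve both algorithms, and we use no outside result.

One part of the statement cannot be proved as printed. The consistency check of the CEGIS algorithm ignores the definitions, and an admissible choice of definitions can then lead to a wrong answer TRUE (Example 1). We prove the full result when the check includes the definitions (Theorem 3). We also prove it with the printed check, provided the extraction routine returns definitions in a form that is always obtainable without further SAT calls (Theorem 4). All other parts hold without either change.

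Section 2 fixes notation, and Section 3 contains the algorithms and proofs. Section 4 compares the argument with earlier work, and Section 5 concludes.

## 2 Preliminaries

*Propositional Logic.* We write $[V]$ for the set of assignments $V\to\{0,1\}$, and $\sigma|_W$ for the restriction of $\sigma$ to $W$. An assignment is identified with the set, and the conjunction, of the literals it makes true. Thus $\neg\sigma$ is a clause. Sets of formulas are read as conjunctions, and $\psi[\sigma]$ is the result of substituting $\sigma$ into $\psi$.

A *definition* of $e$ by $S$ in $\Psi$ is a formula $\psi_e$ over $S$ with $\Psi\models e\leftrightarrow\psi_e$. If none exists, there is a $\xi\in[S]$ for which both $\Psi\wedge\xi\wedge e$ and $\Psi\wedge\xi\wedge\neg e$ are satisfiable. Otherwise, the disjunction of all $\xi$ with $\Psi\wedge\xi\wedge e$ satisfiable would be a definition.

*Dependency Quantified Boolean Formulas.* A DQBF $\Phi$ consists of universal variables $U$, existential variables $E$, a dependency set $D(e)\subseteq U$ for each $e\in E$, and a CNF matrix $\varphi$ over $U\cup E$. Its *annotated variables* form the finite set
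$$X=\{e^\alpha : e\in E,\ \alpha\in[D(e)]\}.$$
For $\sigma\in[U]$ we abbreviate $e^{\sigma|_{D(e)}}$ to $e^\sigma$, and put $(\neg e)^\sigma=\neg e^\sigma$.

A family of Skolem functions $f_e:[D(e)]\to\{0,1\}$ is the same as an assignment $F\in[X]$, via $F(e^\alpha)=f_e(\alpha)$. For $\sigma\in[U]$, let $F_\sigma$ be the assignment of $U\cup E\cup X$ that extends $\sigma$ and $F$ by
$$F_\sigma(e)=F(e^\sigma).$$
We call $F$ a *model* if $F_\sigma$ satisfies $\varphi$ for every $\sigma\in[U]$. The formula $\Phi$ is *true* precisely when a model exists.

*∀Exp+Res.* This calculus [3,7] derives clauses over $X$ by resolution. It has an axiom
$$B^\sigma=\{\ell^\sigma:\ell\in B,\ \mathit{var}(\ell)\in E\}$$
for every clause $B\in\varphi$ and every $\sigma\in[U]$ that falsifies all universal literals of $B$. A *refutation* derives the empty clause.

## 3 Correctness of Solving by Definition Extraction

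Fix a DQBF $\Phi$. Both algorithms maintain four sets, which start empty and only grow:

- the *arbiter variables* $A\subseteq X$;
- the *arbiter and forcing clauses* $R$, called $\varphi_A\wedge\varphi_F$ in [12];
- the extracted equivalences $\Delta$, called $\psi_{\mathit{Def}}$ in [12];
- the *learned clauses* $L$, which are over $A$ and make up the arbiter solver of [12].

We write $\Psi=\varphi\wedge R$ and $\Gamma=\Delta\wedge R$, always for the current values of these sets. The algorithms use four operations.

- **AddArbiter**$(e^\alpha)$ adds $e^\alpha$ to $A$, and adds to $R$ the two clauses expressing $\alpha\to(e\leftrightarrow e^\alpha)$.
- **Define**$(e)$ adds $e\leftrightarrow\psi_e$ to $\Delta$, where $\psi_e$ is any definition of $e$ by $D(e)\cup A$ in $\Psi$.
- **Core**$(t)$ takes a partial assignment $t$ with $\Psi\wedge t$ unsatisfiable. It returns any $c\subseteq t$ with $\Psi\wedge c$ unsatisfiable, not necessarily a minimal one.
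- **Block**$(t)$ computes $c=\mathrm{Core}(t)$. It drops each universal literal whose variable lies in no $D(e)$ with $e\in E$ occurring in $c$, and returns the negation of what remains.

A call of Core or Block is *legal* if its argument meets the stated precondition. Note that $t$ falsifies $\mathrm{Block}(t)$. Since $\Psi$ only becomes stronger, at all times
$$\Psi\models\Gamma. \tag{1}$$

### 3.1 Models and Derivations

Call a formula $G$ *local* if it is a conjunction $\bigwedge_{e\in E}G_e$ in which $G_e$ is over $\{e\}\cup D(e)\cup A$. The first lemma handles positive answers.

**Lemma 1.** *Let $G$ be local and $\tau\in[A]$. Suppose that $G\wedge\tau\models\varphi$, and that $G\wedge\sigma\wedge\tau$ is satisfiable for every $\sigma\in[U]$. Then the functions $f_e=G_e[\tau\cup\{e\mapsto1\}]$ form a model.*

*Proof.* Each $f_e$ depends only on $D(e)$. Fix $\sigma\in[U]$. Then $G_e[\sigma\cup\tau]$ is a satisfiable formula in the single variable $e$. The function $f_e$ chooses $1$ if that value satisfies it. Otherwise it chooses $0$, which must then satisfy it. So the chosen values, together with $\sigma$ and $\tau$, satisfy $G$ and hence $\varphi$. ∎

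For negative answers we use the following invariant. It applies to any run in which clauses enter $R$ and $L$ only through AddArbiter and legal calls of Block. We call such a run *legal*.

**Lemma 2.** *Let $F$ be a model. Throughout a legal run, $F_\sigma$ satisfies $\Psi\wedge L$ for every $\sigma\in[U]$.*

*Proof.* We use induction along the run. Initially the claim says that $F$ is a model. Arbiter clauses hold by the definition of $F_\sigma$.

Suppose that some $F_\sigma$ falsifies a clause returned by Block, with core $c$. Then $F_\sigma$ satisfies all literals of $c$ that were kept. Change $\sigma$ to agree with the dropped literals, obtaining $\sigma'$. No existential variable of $c$ depends on a changed variable, so $F_{\sigma'}$ satisfies all of $c$. By induction it also satisfies $\Psi$. This is impossible, as $c$ is a core. ∎

The next lemma is Lee's completeness theorem [9] in our setting. We include its proof.

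**Lemma 3.** *If every model satisfies a non-tautological clause $C$ over $X$, then a subclause of $C$ is derivable in ∀Exp+Res.*

*Proof.* We use induction on the number of variables of $X$ missing from $C$.

If none is missing, let $F\in[X]$ be the assignment falsifying $C$. It is not a model, so some $F_\sigma$ falsifies some $B\in\varphi$. Then $B^\sigma$ is an axiom falsified by $F$, which means that $B^\sigma\subseteq C$.

If $z$ is missing, derive subclauses of $C\vee z$ and of $C\vee\neg z$ by induction. Either one of them is a subclause of $C$, or their resolvent on $z$ is. ∎

**Theorem 1.** *In a legal run, every clause of $L$ has a subclause derivable in ∀Exp+Res. If $L$ becomes unsatisfiable, then $\Phi$ is false and has a ∀Exp+Res refutation.*

*Proof.* Each clause of $L$ is the negation of a partial assignment of $X$. Every model satisfies it by Lemma 2, so Lemma 3 applies. If $L$ is unsatisfiable, there is no model, and Lemma 3 applies to the empty clause. ∎

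For each algorithm it remains to check that its runs are legal and finite, and that Lemma 1 applies when it returns TRUE.

### 3.2 The Two-Phase Algorithm

Algorithm 1 is the first algorithm of [12] in our notation. It adds arbiter variables until every existential variable has a definition, and then searches for their values.

**Algorithm 1.**

```
 1  for e ∈ E do
 2      while e has no definition by D(e) ∪ A in Ψ do
 3          pick ξ ∈ [D(e) ∪ A] with both Ψ∧ξ∧e and Ψ∧ξ∧¬e satisfiable
 4          AddArbiter(e^α), where α = ξ|D(e)
 5      Define(e)
 6  τ ← the assignment setting all of A to 1
 7  while some λ ∈ [U ∪ E ∪ A] satisfies Δ∧¬φ∧τ do
 8      σ ← λ|U;  add Block(σ∧τ) to L
 9      if L is unsatisfiable then return FALSE
10      τ ← an assignment of A satisfying L
11  return TRUE
```

In line 8, Block drops all universal literals, so the learned clause is over $A$.

**Theorem 2.** *Every run of Algorithm 1 is legal and finite. If it returns TRUE, the functions $\psi_e[\tau]$ form a model.*

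*Proof.* The variable $e^\alpha$ in line 4 is new, since otherwise its arbiter clauses would fix $e$ under $\xi$. Hence line 4 is executed at most $|X|$ times.

After the first phase, $\Delta\wedge\sigma\wedge\tau$ has exactly one satisfying assignment for each $\sigma\in[U]$. In line 8 this assignment is $\lambda$, which falsifies $\varphi$. As $\Psi\models\Delta\wedge\varphi$ by (1), the call is legal. Its result is a new clause, because $\tau$ falsifies it and satisfies the previous $L$. There are finitely many clauses over $A$, so the run ends.

At line 11, Lemma 1 applies with $G=\Delta$ and gives $f_e=\psi_e[\tau]$. ∎

Theorems 1 and 2 give the following.

**Corollary 1.** *Algorithm 1 decides DQBF, and each of its learned clauses has a subclause derivable in ∀Exp+Res.*

### 3.3 The CEGIS Algorithm

The second algorithm creates arbiter variables only in response to counterexamples. It sorts the existential literals of a counterexample's core into those that are entailed, those whose negation is entailed, and the rest. Literals of the second kind give forcing clauses. If there are none, literals of the third kind receive arbiter variables and a clause is learned.

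**Algorithm 2.**

```
 1  τ ← ∅
 2  loop
 3      Define(e) for each e not yet defined that now has a definition
 4      if some λ ∈ [U ∪ E ∪ A] satisfies Γ∧¬φ∧τ then σ ← λ|U;  η ← λ|E
 5      else if Γ∧σ∧τ is unsatisfiable for some σ ∈ [U] then fix σ;  η ← ∅
 6      else return TRUE
 7      ρ ← Core(σ∧η∧τ);  κ ← ρ|A;  P ← ∅;  N ← ∅
 8      for ℓ ∈ ρ|E do
 9          if Ψ∧σ∧τ ⊨ ℓ then κ ← κ ∪ (Core(σ∧τ∧¬ℓ)|A)
10          else if Ψ∧σ∧τ ⊨ ¬ℓ then add Block(σ∧τ∧ℓ) to P
11          else add ℓ to N
12      if P ≠ ∅ then R ← R ∪ P and start the next iteration
13      for ℓ ∈ N do AddArbiter(var(ℓ^σ)) and add ℓ^σ to κ
14      add Block(σ∧κ) to L
15      if L is unsatisfiable then return FALSE
16      τ ← an assignment of A satisfying L
```

This is Algorithm 2 of [12] with its subroutines inlined and its bookkeeping made explicit: definitions accumulate, new arbiter variables join $A$, and the last core is taken with the new arbiter clauses present. The only change is in line 5, which we call the *full check*. The *printed check* of [12] has $R$ in place of $\Gamma$. We treat both.

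The core in line 10 contains $\ell$, because $\Psi\wedge\sigma\wedge\tau$ is satisfiable when the test in line 9 fails. So line 10 produces a clause $\neg p\vee\neg\ell$ with $p$ over $D(\mathit{var}(\ell))\cup A$, which is the forcing clause of [12]. In particular, $R$ and $\Gamma$ are local. Here $R_e$ consists of the clauses of $R$ that mention $e$, and $\Gamma_e$ consists of $R_e$ and, if $e$ has been defined, $e\leftrightarrow\psi_e$.

**Theorem 3.** *With either check, every run of Algorithm 2 is legal and finite. If it returns TRUE with the full check, the functions $\Gamma_e[\tau\cup\{e\mapsto1\}]$ form a model.*

*Proof.* At the start of each iteration, $\tau$ assigns all of $A$ and satisfies $L$.

*Legality.* In line 7, either $\sigma\wedge\eta$ falsifies $\varphi$, or $\sigma\wedge\tau$ contradicts the formula tested in line 5, which $\Psi$ entails by (1). The calls in lines 9 and 10 are legal by the tests preceding them.

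For $\ell\in N$, the variable of $\ell^\sigma$ is not in $A$ before line 13. Otherwise its arbiter clauses would make $\Psi\wedge\sigma\wedge\tau$ entail $\ell$ or $\neg\ell$. Hence
$$\tau'=\tau\cup\{\ell^\sigma:\ell\in N\}$$
is an assignment, and it contains $\kappa$.

At line 14 we have $P=\emptyset$, and $\Psi\wedge\sigma\wedge\kappa$ entails every literal of $\rho$. The universal and arbiter literals belong to $\sigma\cup\kappa$, those in $N$ follow from the new arbiter clauses, and the others follow from the cores in line 9. Since $\Psi\wedge\rho$ is unsatisfiable, so is $\Psi\wedge\sigma\wedge\kappa$.

*Termination.* A clause added in line 12 is falsified by $\lambda$, which satisfies the previous $R$. A clause added in line 14 is falsified by $\tau'$, which satisfies the previous $L$. So every iteration that does not return enlarges $R$ or $L$. There are only finitely many clauses over $U\cup E\cup X$.

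*Model.* With the full check, the failure of the tests in lines 4 and 5 is exactly the hypothesis of Lemma 1 for $G=\Gamma$. ∎

Theorems 1 and 3 give the main result.

**Corollary 2.** *With either check, Algorithm 2 terminates, its answer FALSE is correct, and each learned clause has a subclause derivable in ∀Exp+Res. With the full check, it decides DQBF and provides a model for every true input.*

### 3.4 Keeping the Printed Check

A definition may take any value on arguments that do not extend to a satisfying assignment of $\Psi$. On such arguments it can contradict an arbiter clause. Line 4 then misses counterexamples, and the printed check does not notice. The proof of [12, Theorem 3] does not address this case.

**Example 1.** Consider
$$\forall u\,\exists x(\emptyset)\,\exists y(\emptyset).\quad(\neg x\vee\neg y)\wedge(u\vee x\vee y)\wedge(\neg u\vee\neg x)\wedge(\neg u\vee\neg y).$$
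The matrix is satisfied exactly by $(u,x,y)=(0,1,0)$, $(0,0,1)$, and $(1,0,0)$. No constants $x,y$ work for both values of $u$, so the formula is false.

Initially neither variable has a definition. Let line 4 choose $(0,0,0)$. Its only core is the whole assignment, and $\neg u$ determines neither $x$ nor $y$. The algorithm introduces $a=x^\emptyset$ and $b=y^\emptyset$, so that $R$ expresses $(x\leftrightarrow a)\wedge(y\leftrightarrow b)$. It learns $a\vee b$ and may choose $\tau=a\wedge b$.

Now $\Psi$ entails $\neg a\vee\neg b$, so $\psi_x=a\wedge\neg b$ and $\psi_y=b$ are definitions. With these, $\Gamma\wedge\tau$ entails both $x$ and $\neg x$, and line 4 finds nothing. Yet $R\wedge\tau$ is satisfiable for both values of $u$. With the printed check, the algorithm returns TRUE.

The example concerns the pseudocode, and we make no claim about the implementation. The printed check can be kept if definitions are chosen with a little care. Call $\psi_e$ *compatible* if, at the time of extraction, the following holds for every assignment of $D(e)\cup A$: whenever $R_e$ allows some value of $e$, it allows the value of $\psi_e$.

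**Theorem 4.** *If $\psi_e$ is a definition of $e$ by $D(e)\cup A$ in $\Psi$, then*
$$\psi'_e=R_e[e\mapsto1]\wedge\bigl(\neg R_e[e\mapsto0]\vee\psi_e\bigr)$$
*is a compatible one. With compatible definitions and the printed check, Algorithm 2 decides DQBF, and the functions in Theorem 3 form a model whenever it returns TRUE.*

*Proof.* If $R_e$ allows exactly one value, $\psi'_e$ takes that value. If it allows both, $\psi'_e$ agrees with $\psi_e$. This gives compatibility. In a satisfying assignment of $\Psi$, the value of $e$ is allowed and equals that of $\psi_e$, so it also equals that of $\psi'_e$. Thus $\psi'_e$ is a definition.

Once $e$ has been defined, $R_e$ no longer changes. Indeed, the equivalence defining $e$ is satisfied by $\lambda$ and entailed by $\Psi$, and $\sigma\wedge\tau$ fixes its right-hand side. So any literal on $e$ in $\rho$ passes the test in line 9.

Compatibility therefore persists. If $R\wedge\sigma\wedge\tau$ is satisfiable, we can reset each defined variable to the value of its definition and satisfy $\Gamma\wedge\sigma\wedge\tau$. The converse is immediate. Hence the two checks agree, and Corollary 2 applies. ∎

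## 4 Related Work

The algorithms and the correctness statements are due to Reichl, Slivovsky, and Szeider [12], who build on definition extraction by interpolation [13]. Both ingredients of our Lemma 2 occur in their paper. Its Lemma 10 reads arbiter values off a model, and its Lemma 8 changes universal variables outside a dependency set. The latter is the soundness argument for universal reduction, a standard DQBF rule [2]. Their Lemma 5 is a form of Lee's theorem [9], and their Lemma 12 passes to the full expansion of an auxiliary formula.

Our simplification is to keep the input formula fixed and to treat forcing and learned clauses as one inference. Completeness of resolution is then needed only at the end. This removes the equisatisfiability translation, the rewriting of refutations, and the minimality arguments of [12, Lemmas 4–6 and 12], along with all auxiliary DQBFs.

Viewing Skolem functions as assignments of annotated variables is the basis of expansion methods for DQBF [4,6]. The calculus ∀Exp+Res is due to Janota and Marques-Silva [7], and was lifted to DQBF by Beyersdorff et al. [3]. The use of a cofactor as a Skolem function in Lemma 1 is known from quantifier elimination by functional composition [8] and as self-substitution [5].

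Pedant was developed further by Reichl and Slivovsky [11], and the approach is also treated in Reichl's dissertation [10]. Our comparison and Example 1 refer to the arXiv version of [12]. We have not examined the proofs in these later texts, and claim no priority for the repair should it appear there.

## 5 Conclusion

The correctness of both algorithms reduces to a cofactor construction, an invariant on models, and completeness of resolution. For positive answers, the CEGIS algorithm also needs its definitions to be consistent with its clauses. Either the full check or compatible definitions ensure this.

Like the theorems of [12], our results concern the pseudocode rather than the additional heuristics of Pedant, and they give no bound on the length of derivations in terms of the length of a run. Since Block is a propositional inference followed by universal reduction, it seems a natural place to start when logging certificates for false formulas.

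## References

1. Azhar, S., Peterson, G., Reif, J.: Lower bounds for multiplayer noncooperative games of incomplete information. Comput. Math. Appl. 41, 957–992 (2001)
2. Balabanov, V., Chiang, H.J.K., Jiang, J.H.R.: Henkin quantifiers and Boolean formulae: A certification perspective of DQBF. Theor. Comput. Sci. 523, 86–100 (2014)
3. Beyersdorff, O., Chew, L., Schmidt, R.A., Suda, M.: Lifting QBF resolution calculi to DQBF. In: SAT 2016. arXiv:1604.08058
4. Bubeck, U., Kleine Büning, H.: Dependency quantified Horn formulas: Models and complexity. In: SAT 2006
5. Fried, D., Tabajara, L.M., Vardi, M.Y.: BDD-based Boolean functional synthesis. In: CAV 2016
6. Fröhlich, A., Kovásznai, G., Biere, A., Veith, H.: iDQ: Instantiation-based DQBF solving. In: Pragmatics of SAT 2014
7. Janota, M., Marques-Silva, J.: Expansion-based QBF solving versus Q-resolution. Theor. Comput. Sci. 577, 25–42 (2015)
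8. Jiang, J.H.R.: Quantifier elimination via functional composition. In: CAV 2009
9. Lee, R.C.T.: A Completeness Theorem and a Computer Program for Finding Theorems Derivable from Given Axioms. Ph.D. thesis, University of California, Berkeley (1967)
10. Reichl, F.X.: Improving Synthesis of Skolem Functions and Boolean Circuits. Dissertation, TU Wien (2025). doi:10.34726/hss.2025.127724
11. Reichl, F.X., Slivovsky, F.: Pedant: A certifying DQBF solver. In: SAT 2022. LIPIcs 236, 20:1–20:10
12. Reichl, F.X., Slivovsky, F., Szeider, S.: Certified DQBF solving by definition extraction. In: SAT 2021. Statement numbers refer to arXiv:2106.02550
13. Slivovsky, F.: Interpolation-based semantic gate extraction and its applications to QBF preprocessing. In: CAV 2020
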